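\documentclass[prl,twocolumn,aps]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\id}{\mathbf{1}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\Sym}{\mathrm{Sym}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\bra}[1]{\langle #1|}
\newcommand*{\braket}[2]{\langle #1|#2\rangle}
\newcommand*{\proj}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{Reliable Quantum State Tomography from Random Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error bounds for quantum state tomography should hold whichever state was prepared. Christandl and Renner obtained such bounds for arbitrary measurements, in the form of a theorem on the prediction of tests and a corollary on confidence regions. We derive both from one elementary fact: random phases destroy the coherence between different occupation numbers. The proof is self-contained. It needs no representation theory, no explicit integration over the sphere and no auxiliary measurement. It gives the theorem with its original constant, including tests on purifications, and the corollary with better constants. In particular, for $n$ copies of a $d$-level system, a region of high weight need only be enlarged by $d\sqrt{2/n}$ in purified distance, whatever the confidence level.
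\end{abstract}

\maketitle

A superposition whose relative phase is random behaves like a mixture. Consider, for example, $N$ qubits that all point in the same unknown direction. If the distribution of that direction is symmetric about the $z$ axis, their joint state is a mixture of the $N+1$ symmetric states with a definite number of spins up. If the direction is uniform, the same holds for the $x$ axis, so the vector with all spins along $x$ is also an eigenvector of the joint state. This vector overlaps each of the $N+1$ previous ones, and therefore their weights are all equal. If, instead, the direction is uniform on a cap around the north pole, the state is still a mixture, and one of its components has all spins exactly at the pole. These two observations, made in higher dimension, are enough to justify error bars in tomography.

The error bars in question are those of Christandl and Renner~\cite{CR}. Their main theorem turns a prediction that is very safe under the Hilbert-Schmidt prior into one that is safe for every permutation-invariant state. Their proof uses the postselection inequality~\cite{CKR,Hayashi}, whose content is that $N$ copies of a uniformly random pure state are maximally mixed on the symmetric subspace. They obtain this from Schur's lemma and the irreducibility of that subspace, which they cite. Harrow~\cite{Harrow} gives an elementary proof of irreducibility, by showing that tensor powers span the subspace and then averaging over stabilizer groups. Alternatively, one can compute the state, using Wick's formula and a radial integral~\cite{Harrow} or the norms of monomials on the sphere~\cite{Rudin}.

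Most of the work in~\cite{CR} lies in passing from the theorem to confidence regions. It involves $n$ further systems, a covariant measurement on them, an intermediate enlargement of the region, and estimates for both kinds of error of the resulting test. This corollary is the form of the result that has been applied to experimental data~\cite{FR} and extended to channels~\cite{Thinh}.

In this Letter we replace these arguments by the two observations above. The first gives the theorem without irreducibility, Schur's lemma, the spanning property or moment formulas. The second gives the confidence regions directly, without any test. We begin with the setting, then state the two results and explain why they hold. Complete proofs are in the \emph{Supplemental Information}.

\bigskip
\emph{General Scenario.---}We adopt the setting of~\cite{CR}. There are $n+k$ systems, each with a Hilbert space $\cH$ of dimension $d$. They are shuffled at random, so that their state $\rho$ is permutation invariant; nothing else is assumed about it. The first $n$ systems are measured with an arbitrary POVM $\{B\}$ on $\cH^{\otimes n}$. Outcome $B$ occurs with probability $q_B$ and leaves the other $k$ systems in the state $\rho_B$, where
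\[
 q_B\,\rho_B=\tr_{1\ldots n}[(B\otimes\id)\rho].
\]
We discard zero POVM elements and write $\langle\cdot\rangle_B$ for the average with weights $q_B$.

Let $d\sigma$ be the Hilbert-Schmidt measure, that is, the distribution of the marginal on $\cH$ of a uniformly random pure state of $\cH\otimes\cK$, with $\cK\cong\cH$. The data are summarized by the probability density
\[
 \mu_B(\sigma)=\frac{\tr[B\sigma^{\otimes n}]}{p_B},
 \qquad p_B=\int\tr[B\sigma^{\otimes n}]\,d\sigma .
\]
The numbers $p_B$ are positive and sum to one. In both proofs we show that outcome $B$ contributes at most $\eps p_B$ to the probability of failure. Throughout,
\[
 c_N=\binom{N+d^2-1}{d^2-1}.
\]

\bigskip
\emph{Reliable Predictions.---}A prediction based on $B$ asserts that the unmeasured systems will pass some test. Let $T_B$, with $0\le T_B\le\id$, be the POVM element on $\cH^{\otimes k}$ that signals failure of this test.

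\begin{theorem}[Reliable Predictions~\cite{CR}]\label{thm:main}
Suppose that every outcome $B$ satisfies
\[
 \int\mu_B(\sigma)\,\tr[T_B\sigma^{\otimes k}]\,d\sigma\le\frac{\eps}{c_{n+k}} .
\]
Then $\langle\tr[T_B\rho_B]\rangle_B\le\eps$ for every permutation-invariant state $\rho$ on $\cH^{\otimes(n+k)}$.
\end{theorem}

The constant $c_N$ counts the ways of distributing $N$ bosons over the $d^2$ modes of $\cH\otimes\cK$. By the first observation, $N=n+k$ copies of a random pure state form the uniform mixture of these $c_N$ occupation states. A symmetric state, such as the standard purification of $\rho$, can therefore make an event at most $c_N$ times as likely as this mixture does. The argument also covers the stronger version of the theorem in the supplement of~\cite{CR}, where tests may act on the purifying systems.

\bigskip
\emph{Confidence Regions.---}Now let $n\ge1$ systems be prepared in the state $\sigma^{\otimes n}$. With the fidelity $F(\sigma,\sigma')=\|\sqrt{\sigma}\sqrt{\sigma'}\|_1$, the enlargement of a set $\Gamma$ of states by $\delta$ in purified distance is
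\[
 \Gamma^\delta=\{\sigma: F(\sigma,\sigma')^2\ge1-\delta^2\text{ for some }\sigma'\in\Gamma\}.
\]

\begin{corollary}[Confidence Regions]\label{cor:main}
Let $0<\eps\le1$. Suppose that $\delta$ and the measurable sets $\Gamma_B$ satisfy
\begin{equation}\label{eq:conditions}
 \int_{\Gamma_B}\mu_B(\sigma)\,d\sigma\ge1-\frac{\eps}{2c_n},
 \qquad \delta^2\ge\frac{\ln(2c_n)}{n}
\end{equation}
for all $B$. Then, for every state $\sigma$,
\[
 \mathrm{Prob}_B[\sigma\in\Gamma_B^\delta]\ge1-\eps,
\]
where $B$ has probability $\tr[B\sigma^{\otimes n}]$.
\end{corollary}

The corollary in~\cite{CR} asks for weight at least $1-\eps/(2c_{2n})$ and takes $\delta^2=\frac2n(\ln\frac2\eps+2\ln c_{2n})$. Since $c_{2n}\ge c_n$, these conditions imply~\eqref{eq:conditions}.

For the proof we apply the second observation to a cap around a purification of $\sigma$. It yields
\begin{equation}\label{eq:local}
 \sigma^{\otimes n}\le 2c_n\int_{U}\sigma'^{\otimes n}\,d\sigma',
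\end{equation}
where $U=\{\sigma\}^\delta$ is the ball of radius $\delta$ around $\sigma$. Thus $\mu_B$ can be large at a point only if the surrounding ball has appreciable weight. If $\sigma$ lies outside $\Gamma_B^\delta$, the ball misses $\Gamma_B$, and so $\mu_B(\sigma)\le\eps$. The outcomes for which this happens have total probability at most $\eps$.

\bigskip
\emph{Conclusion.---}One averaging argument accounts for both results of~\cite{CR}. Its ingredients are classical. The orthogonality of monomials under phase rotations can be found in~\cite{Rudin}. Comparing diagonal entries by means of a rotated tensor power is the device used in textbook proofs that the spin representations of $SU(2)$ are irreducible~\cite{BtD,Vinberg}; we apply it directly to the one operator of interest. For the theorem, the simplification lies in this step. The final comparison of probabilities is that of~\cite{CR,CKR}.

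For the confidence regions, both the argument and the constants are, to our knowledge, new. The closest earlier result to~\eqref{eq:local} that we know is the constrained de Finetti reduction of Duan, Severini and Winter, in the form given by Lancien and Winter~\cite[Theorem~2.3]{LW}. It has a fidelity weight in place of the sharp cutoff, and the prefactor $c_n^3$ in place of $2c_n$. Other confidence regions have been built from likelihood ratios~\cite{BK} and from polytopes~\cite{WSR}. Our proof shows that each region of~\cite{CR} contains a level set of the likelihood which is already a confidence region.

\clearpage
\onecolumngrid

\section*{{\Large Supplemental Information}}

Section~1 contains the complete proofs; its citations serve only to give credit. Section~2 collects remarks on which the proofs do not depend.

\section*{1 \quad Statements and Proofs}

Put $\cV=\cH\otimes\cK$ and $D=d^2$. Let $dx$ be the uniform probability measure on the unit sphere of $\cV$. By definition, $\sigma_x=\tr_\cK\proj{x}$ has distribution $d\sigma$.

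Choose an orthonormal basis $e_1,\ldots,e_D$ of $\cV$ and write $x_j=\braket{e_j}{x}$. There are $c_N$ tuples $\alpha=(\alpha_1,\ldots,\alpha_D)$ of nonnegative integers with sum $N$. For each of them, let $\ket{\alpha}$ be the normalized sum of the product basis vectors of $\cV^{\otimes N}$ in which each $e_j$ occurs $\alpha_j$ times, and let $m_\alpha$ be the number of terms. A vector is permutation invariant exactly when its coefficients depend only on these occupation numbers. So the $\ket{\alpha}$ form an orthonormal basis of the symmetric subspace $\Sym^N(\cV)$, and
\begin{equation}\label{eq:expand}
 \ket{x}^{\otimes N}=\sum_\alpha\sqrt{m_\alpha}\;x^\alpha\ket{\alpha},
 \qquad x^\alpha=x_1^{\alpha_1}\cdots x_D^{\alpha_D}.
\end{equation}
Note that $\ket{e_1}^{\otimes N}$ is itself one of the $\ket{\alpha}$.

\begin{lemma}[Random Phases]\label{lem:phases}
Let $A$ be a measurable set of unit vectors defined by a condition on $|x_1|,\ldots,|x_D|$. Then
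\begin{equation}\label{eq:diag}
 \int_A\proj{x}^{\otimes N}dx=\sum_\alpha w_\alpha\proj{\alpha},
 \qquad w_\alpha=m_\alpha\int_A|x^\alpha|^2\,dx .
\end{equation}
If $A$ is the whole sphere, then $w_\alpha=1/c_N$ for all $\alpha$.
\end{lemma}

\begin{proof}
The substitution $x_j\mapsto e^{i\theta}x_j$ preserves $A$ and $dx$, but multiplies $x^\alpha\overline{x^\beta}$ by $e^{i(\alpha_j-\beta_j)\theta}$. Hence $\int_Ax^\alpha\overline{x^\beta}\,dx=0$ for $\alpha\ne\beta$, and \eqref{eq:diag} follows from~\eqref{eq:expand}.

For the whole sphere, \eqref{eq:diag} holds for every choice of basis. A basis starting with $u=(e_1+\cdots+e_D)/\sqrt D$ shows that $\ket{u}^{\otimes N}$ is an eigenvector of the left-hand side. By~\eqref{eq:expand}, none of its coordinates in the original basis $\{\ket{\alpha}\}$ vanishes. So every $w_\alpha$ equals its eigenvalue. Finally, the $c_N$ weights add up to the trace, which is one.
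\end{proof}

We prove the theorem in its stronger form, with tests on $\cV^{\otimes k}$. Operators on copies of $\cH$ are extended by the identity on the corresponding copies of $\cK$. For a state $\varrho$ on $\cV^{\otimes(n+k)}$, we define $q_B$ and $\varrho_B$ as before by $q_B\varrho_B=\tr_{1\ldots n}[(B\otimes\id)\varrho]$.

\begin{theorem}[Reliable Predictions for Purified Systems]\label{thm:pure}
Suppose that the POVM elements $T_B$ on $\cV^{\otimes k}$ satisfy
\[
 \int\mu_B(\sigma_x)\,\tr[T_B\proj{x}^{\otimes k}]\,dx\le\frac{\eps}{c_{n+k}}
\]
for all $B$. Then $\langle\tr[T_B\varrho_B]\rangle_B\le\eps$ for every state $\varrho$ supported on $\Sym^{n+k}(\cV)$.
\end{theorem}

\begin{proof}
The eigenvalues of $\varrho$ are at most one, so $\varrho\le\sum_\alpha\proj{\alpha}$. By Lemma~\ref{lem:phases} for the whole sphere and $N=n+k$,
\[
 q_B\,\tr[T_B\varrho_B]=\tr[(B\otimes T_B)\varrho]
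 \le c_{n+k}\int\tr[B\sigma_x^{\otimes n}]\;\tr[T_B\proj{x}^{\otimes k}]\,dx
 \le\eps\,p_B .
\]
Summing over $B$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ket{\Phi}=\sum_{i=1}^d\ket{i}\ket{i}\in\cV$. As in~\cite{CKMR}, purify $\rho$ by the vector $(\sqrt\rho\otimes\id)\ket{\Phi}^{\otimes(n+k)}$. This vector is symmetric, because $\sqrt\rho$ commutes with permutations. Now apply Theorem~\ref{thm:pure} to it, with tests that act only on $\cH^{\otimes k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Fix $\sigma$, and choose the basis of $\cV$ so that $\ket{e_1}=(\sqrt\sigma\otimes\id)\ket{\Phi}$, a purification of $\sigma$. Apply Lemma~\ref{lem:phases} with $N=n$ to the cap $A=\{x:|x_1|^2\ge1-\delta^2\}$, and keep only the term $\alpha=(n,0,\ldots,0)$:
\begin{equation}\label{eq:cap}
 \int_A\proj{x}^{\otimes n}dx\ge w\,\proj{e_1}^{\otimes n},
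 \qquad
 w=\int_A|x_1|^{2n}dx\ge\frac1{c_n}-e^{-n\delta^2}\ge\frac1{2c_n}.
\end{equation}
Here we used that $|x_1|^{2n}$ has integral $1/c_n$ over the whole sphere, again by the lemma, and is at most $e^{-n\delta^2}$ outside $A$.

Every $x\in A$ has its marginal in the ball $U=\{\sigma':F(\sigma,\sigma')^2\ge1-\delta^2\}$. This is the easy half of Uhlmann's theorem~\cite{Uhlmann}: by the polar decomposition, $\ket{x}=(\sqrt{\sigma_x}\,W\otimes\id)\ket{\Phi}$ with $W$ unitary, so $|x_1|=|\tr[\sqrt\sigma\sqrt{\sigma_x}\,W]|\le F(\sigma,\sigma_x)$. Tracing out $\cK^{\otimes n}$ in~\eqref{eq:cap} therefore gives~\eqref{eq:local}.

If $\sigma\notin\Gamma_B^\delta$, then $U$ is disjoint from $\Gamma_B$. In that case \eqref{eq:local} and~\eqref{eq:conditions} give
\begin{equation}\label{eq:outcome}
 \tr[B\sigma^{\otimes n}]\le2c_n\,p_B\int_U\mu_B(\sigma')\,d\sigma'\le\eps\,p_B .
\end{equation}
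The sum over all such $B$ is at most $\eps$.
\end{proof}

\section*{2 \quad Remarks}

\emph{A radius without logarithms.} For $d\ge2$, the condition on $\delta$ in Corollary~\ref{cor:main} may be replaced by
\[
 \delta^2\ge\frac{2(d^2-1)}{n+d^2},
\]
which holds in particular for $\delta=d\sqrt{2/n}$. Indeed, the condition was used only to show that $w\ge1/(2c_n)$. The indicator function of $A$ is at least $1-(1-|x_1|^2)/\delta^2$, and $c_n/c_{n+1}=(n+1)/(n+D)$. So Lemma~\ref{lem:phases} gives
\[
 w\ge\frac1{c_n}-\frac1{\delta^2}\Bigl(\frac1{c_n}-\frac1{c_{n+1}}\Bigr)
 =\frac1{c_n}\Bigl(1-\frac{D-1}{(n+D)\,\delta^2}\Bigr)\ge\frac1{2c_n}.
\]
Faist and Renner~\cite{FR} expected that the bounds of~\cite{CR} could be tightened. For their two-qubit data set, with $n=55\,677$, and for $\eps=0.05$, the radius drops from about $0.10$ to about $0.023$.

\medskip
\emph{Level sets.} Inequality~\eqref{eq:outcome} says that $\Gamma_B^\delta$ contains the set $\{\sigma:\mu_B(\sigma)>\eps\}$. The last line of the proof shows that this smaller set is already a confidence region of level $1-\eps$. That last step is the classical bound for a ratio of a likelihood to a mixture of likelihoods~\cite{Robbins}. In the terminology of~\cite{BK}, the set is a probability ratio region with a constant threshold.

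\medskip
\emph{The original constants.} The proof of the corollary in~\cite{CR} bounds the squared overlap of $k'$ copies of two states at purified distance at least $\delta/2$ by $e^{-k'\delta^2/2}$. That separation gives only $(1-\delta^2/4)^{k'}$. The argument above does not use this step, and it confirms the corollary with the constants printed there.

\medskip
\emph{Continuous outcomes.} In finite dimension, any POVM has the form $B(\omega)\,m(d\omega)$, where $m$ is the measure given by its trace. Our estimates hold for each outcome separately. They therefore remain valid, for measurable families of tests and regions, when the sums over $B$ are replaced by integrals against $m$.

\end{document}
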